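# Improving Containment Min Hash via Crowded Bloom Filter Words, with Matching Cell Probe Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment min hash estimates the fraction of a small set $A$ that lies in a large set $B$ by looking up samples from $A$ in a Bloom filter of $B$. For additive error $\varepsilon$ and failure probability $\delta$, it makes on the order of $k=\ln(2/\delta)/(2\varepsilon^2)$ random memory accesses. We ask how many accesses are necessary, over all ways of storing $B$. We answer this up to a constant factor when $\varepsilon$ and $\delta$ are below absolute constants, $k\le|A|\le|B|$, a word can hold an address, and the space exceeds the least possible by a sufficient constant factor. Hash functions are idealized as fully random. An optimal method is to form the Bloom filter of $A$ as well, and to read the filter of $B$ only at the words where that of $A$ has the most ones. For example, let $n=|B|$ and $r=|B|/|A|$. With $\Theta(\log n)$-bit words, linear to polynomial space and $|A|/k\ge n^{\Omega(1)}$, the optimal number of accesses is $\Theta(1+k\log(2r)/\log n)$. In an explicit asymptotic range with $\varepsilon,\delta\to0$, the method is optimal up to a factor $1+o(1)$.

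**Keywords:** *Min hash, containment index, Bloom filter, cell probe complexity, Gap-Hamming.*

## 1. Introduction

The containment min hash of Koslicki and Zabeti [10] compares a small set $A$, such as the substrings of a genome, with a much larger set $B$, such as those of a metagenome. It samples from $A$ using min hash [3] and tests each sample against a Bloom filter [2] of $B$. The number $k$ of samples does not grow with the ratio $r=|B|/|A|$, and the query time is linear in $k$. However, each sample is looked up at an unrelated place in a very large table. It is natural to ask whether all of these memory accesses are needed.

Two existing techniques bear on this question. Blocked Bloom filters [16] confine each lookup to one block of memory, which still leaves $k$ accesses. Alternatively, one can subsample $B$ by hash value [3] and scan a summary of $O(rk)$ bits; the optimal size of such summaries was studied in [13]. With $w$-bit words, the better of the two reads $O(1+\min\{k,rk/w\})$ words. We know of no earlier bound that improves on $k$ once $r\ge w$.

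As for lower bounds, at constant $\delta$ the Gap-Hamming theorem [5] gives $\Omega(\varepsilon^{-2}/w)$ accesses. The lifting theorem of [6] adds a factor $\log r$ when $r$ exceeds a large power of $1/\varepsilon$. These bounds count total communication and so weaken as $w$ grows. The lopsided disjointness bounds of [1, 11, 14] treat addresses and contents separately, but they concern an exact problem.

In this manuscript, we close the gap from both sides. Theorem 3.1 determines the optimal number of accesses up to a constant factor, for small $\varepsilon$ and $\delta$, $k\le|A|$, and space at least a constant multiple of $rk$ bits. Theorem 3.2 determines the leading constant in a narrower asymptotic range. The lower bounds hold for arbitrary encodings of $B$ and for adaptive queries.

The idea behind the upper bound is as follows. A word of a Bloom filter carries information about roughly $w$ elements of $B$. A typical word is therefore relevant to only about $w/r$ elements of $A$. But there are many words, and by chance a few are relevant to many more. These *crowded words* can be found from $A$ alone, and choosing them does not favor the elements of $A$ that lie in $B$. One access then does the work of many samples. The lower bound says that no data structure gains essentially more from an access than this coincidence provides.

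Several ingredients come from earlier work. Estimating an intersection from the common ones of two Bloom filters is classical [4]. Selecting the coordinates where one input is extreme was used for Gaussian correlations in [8] and for inner products in [15]. The passage from data structures to rectangles follows [11]. We shift a correlation by freezing coordinates, as Hadar, Liu, Polyanskiy and Shayevitz do [7], and conditioning two inputs in opposite orders is a standard device in direct sum arguments. Our hard instance is a gap-majority of index functions, and general gap-majority compositions are studied in [17]. The main technical step here is a variance inequality that charges the two sets at different rates (Lemmas 2.4 and 2.5). It bounds the curvature of the logarithm of any query's acceptance probability (Lemma 2.6).

## 2. Methods

We first fix the model, then describe the estimator, and then develop the lower bound.

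### 2.1. Preliminaries

#### 2.1.1. *The containment index and the cell probe model*

Let $A$ and $B$ have known sizes $m\le n$, in a universe with at least $2n$ elements. Write
$$C=\frac{|A\cap B|}{|A|},\qquad r=\frac nm .$$
For $0<\varepsilon,\delta\le1/2$, an estimate $\hat C$ is *accurate* if $P(|\hat C-C|\ge\varepsilon)\le\delta$ for every such pair $A,B$.

A *scheme* stores $B$ in a table of $S$ words of $w$ bits each, where we always assume $S\le2^w$. A query knows $A$, reads at most $t$ words adaptively, and outputs $\hat C$. The table and the query share a random string, independent of the sets, which supplies the hash functions. Only the reads, called *probes*, are counted. Let $T$ be the least $t$ for which an accurate scheme exists.

We use the following quantities throughout:
$$k=\frac{\ln(2/\delta)}{2\varepsilon^2},\qquad \lambda=\frac wr,\qquad D=\frac{Sw}{rk}=\frac{S\lambda}{k},\qquad d=\ln D. \tag{2.1}$$
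Thus $D$ is the size of the table in units of $rk$ bits.

#### 2.1.2. *Tail bounds*

**Theorem 2.1** ([9], [12, Thm 4.5]). *Let $X$ be binomial with $N$ trials and mean $\mu$. For $s\ge0$, each of $P(X\ge\mu+sN)$ and $P(X\le\mu-sN)$ is at most $e^{-2Ns^2}$. Moreover, $P(X\le\mu/2)\le e^{-\mu/8}$.*

In particular, $\lceil k\rceil$ independent samples from $A$ with exact membership tests give an accurate estimate.

#### 2.1.3. *Relative entropy*

For a random variable $X$ on a finite set, let $K(X)$ be the relative entropy, in nats, of its law with respect to the uniform law. We use the chain rule and the variational inequality
$$\mathbb E f(X)\le K(X)+\ln\mathbb E e^{f(U)}, \tag{2.2}$$
where $U$ is uniform on the same set.

### 2.2. Crowded Word Sampling

We use a Bloom filter in which the number of hash values of an element is Poisson distributed. Fix $0<p\le1$. Each element of the universe marks a Poisson number, with mean $pSw/n$, of independent uniform positions among the $Sw$ bits. Equivalently, each element marks each position independently with probability $1-e^{-p/n}$. The filter $\tilde B$ has a one wherever some element of $B$ has a mark. The filter $\tilde A$ is defined from $A$ using the same marks.

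The sketch of $A$ consists of the $t$ words of $\tilde A$ with the most ones, together with their addresses. Ties are broken by address. Let $N$ be the total number of ones in these words. A query reads the same $t$ words of $\tilde B$ and counts the number $Z$ of positions in them where both filters have a one. Define
$$f(c)=1-e^{-p}\,\frac{1-e^{-(1-c)p/r}}{1-e^{-p/r}},\qquad 0\le c\le1.$$
This function increases to $f(1)=1$. The estimate is
$$\hat C=f^{-1}\big(\max\{Z/N,\,f(0)\}\big),$$
with $\hat C=0$ if $N=0$.

**Lemma 2.2.** *We have $P(|\hat C-C|\ge\varepsilon\mid\tilde A)\le2\exp(-2e^{-4p}N\varepsilon^2)$.*

*Proof.* We may assume $N\ge1$. The pairs of bits $(\tilde A_i,\tilde B_i)$ are independent over positions $i$, and
$$P(\tilde A_i=1)=1-e^{-p/r},\qquad P(\tilde A_i=1,\tilde B_i=0)=e^{-p}\big(1-e^{-(1-C)p/r}\big).$$
The words are chosen from $\tilde A$ alone. Hence, given $\tilde A$, the count $Z$ is binomial with parameters $N$ and $f(C)$. Since $s/(1-e^{-s})\ge1$ for $s>0$, we have $f'\ge e^{-p-p/r}\ge e^{-2p}$. Thus $|\hat C-C|\ge\varepsilon$ implies $|Z/N-f(C)|\ge e^{-2p}\varepsilon$, and Theorem 2.1 applies. □

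It remains to see how few words supply enough ones.

**Proposition 2.3.** *Let $k'=e^{4p}\ln(4/\delta)/(2\varepsilon^2)$. Crowded word sampling is accurate in each of the following cases:*

*(a) $t=\lceil16k'/(p\lambda)\rceil\le S$.*

*(b) $t=\lceil k'/j\rceil$, where $j$ is an integer with $\lambda\le j\le w$ and*
$$d\ge(j-1)\ln\frac{3j}{p\lambda}+\ln\frac{24jk'}{pk}. \tag{2.3}$$

*Proof.* When $N\ge k'$, the bound in Lemma 2.2 is at most $\delta/2$. Since $e^{-k'}\le\delta/2$, it suffices to show that $P(N<k')\le e^{-k'}$.

(a) The number of ones in the first $t$ words of $\tilde A$ is at most $N$. It is binomial with mean $tw(1-e^{-p/r})\ge pt\lambda/2\ge8k'$. Apply Theorem 2.1.

(b) Inside a word, fix $j$ disjoint groups of $\lfloor w/j\rfloor\ge w/(2j)$ positions each. Using $1-e^{-s}\ge s/(1+s)$ and $j\ge\lambda$, each group contains a one with probability at least
$$\Big(1+\frac{2j}{p\lambda}\Big)^{-1}\ge\frac{p\lambda}{3j}.$$
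The number of words with at least $j$ ones is therefore binomial with mean at least
$$S\Big(\frac{p\lambda}{3j}\Big)^j=\frac{Dkp}{3j}\Big(\frac{p\lambda}{3j}\Big)^{j-1}\ge8k',$$
by (2.3). In particular, $S\ge8k'\ge t$. Except with probability $e^{-k'}$, there are more than $4k'\ge t$ such words, and then $N\ge tj\ge k'$. □

### 2.3. Bounds for Arbitrary Schemes

#### 2.3.1. *A hard family of sets*

Put $q=\lfloor r\rfloor\ge r/2$, and consider the subsets
$$\mathcal X=\{\pm e_1,\dots,\pm e_q\},\qquad\mathcal Y=\{\pm1\}^q$$
of $\mathbb R^q$. For $x\in\mathcal X^m$ and $y\in\mathcal Y^m$, let
$$A_x=\{(i,j,s):x_i=se_j\},\qquad B_y=\{(i,j,y_{ij}):i\le m,\ j\le q\}\cup B_0,$$
where $B_0$ is a fixed set of $n-mq$ further elements. This uses at most $2n$ elements of the universe. With $z_i=\langle x_i,y_i\rangle\in\{\pm1\}$, the containment index is
$$C=\frac1m\sum_{i=1}^m\frac{1+z_i}2 .$$
Let $P_0$ be the uniform law on pairs $(x,y)$; we use the same symbol for its marginals. For $|\rho|\le1$, let $P_\rho$ have density $\prod_i(1+\rho z_i)$ with respect to $P_0$. Under $P_\rho$, the $z_i$ are independent with mean $\rho$.

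#### 2.3.2. *A variance inequality*

Fix $L>1$ and $0<\eta\le1$, and set
$$\beta=\frac{16L}{\eta r},\qquad\alpha=\frac{1+\eta}{\ln L}+\beta .$$
We show that a nat of information about $x$ removes at most $\alpha$ from the variance of $\sum z_i$, while a nat about $y$ removes at most $\beta$. We begin with one coordinate.

**Lemma 2.4.** *If $X\in\mathcal X$ and $Y\in\mathcal Y$ are independent, then*
$$\mathbb E\langle X-\mathbb EX,\,Y-\mathbb EY\rangle^2\ge1-\alpha K(X)-\beta K(Y).$$

*Proof.* Let $v=\mathbb EX$ and $\mu=\mathbb EY$. The three terms in
$$\langle X,Y\rangle=\langle X-v,Y-\mu\rangle+\langle X,\mu\rangle+\langle v,Y-\mu\rangle$$
are orthogonal in $L^2$, and $\langle X,Y\rangle^2=1$. So we must show that
$$Q:=\mathbb E\langle X,\mu\rangle^2+\mathbb E\langle v,Y-\mu\rangle^2\le\alpha K(X)+\beta K(Y).$$

Write the law of $X$ as $s(x)/(2q)$, and split it into a heavy and a light part:
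$$\pi_1(x)=\frac{(s(x)-L)_+}{2q},\qquad\pi_2(x)=\frac{\min\{s(x),L\}}{2q}.$$
Let $v_i=\sum_x\pi_i(x)x$, so that $v=v_1+v_2$. With $\varphi(s)=s\ln s-s+1\ge0$, we have $K(X)=\frac1{2q}\sum_x\varphi(s(x))$.

*The heavy part.* Convexity gives $\varphi(s)\ge(s-L)_+\ln L$. As $\pi_1$ has mass at most one, the Cauchy–Schwarz inequality gives
$$\sum_x\pi_1(x)\langle x,\mu\rangle^2+\mathbb E\langle v_1,Y-\mu\rangle^2
\le\sum_x\pi_1(x)\,\mathbb E\langle x,Y\rangle^2
=\sum_x\pi_1(x)\le\frac{K(X)}{\ln L}. \tag{2.4}$$

*The light part.* For $U$ uniform on $\mathcal Y$ and any $u\in\mathbb R^q$, we have $\mathbb Ee^{\langle u,U\rangle}\le e^{|u|^2/2}$. Applying (2.2) to $\langle\mu,\cdot\rangle$ gives $|\mu|^2\le2K(Y)$. Hence
$$\sum_x\pi_2(x)\langle x,\mu\rangle^2\le\frac Lq|\mu|^2\le\frac{2L}qK(Y). \tag{2.5}$$

We need two bounds on $v_2$. First,
$$|v_2|^2\le\|v_2\|_\infty\|v_2\|_1\le\frac L{2q}.$$
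Second, $\varphi(1)=\varphi'(1)=0$, $\varphi''\ge1/L$ on $(0,L]$, and $\varphi$ increases on $[1,\infty)$. So $(\min\{s,L\}-1)^2\le2L\varphi(s)$ for all $s\ge0$, and
$$|v_2|^2\le\frac1{2q^2}\sum_x(\min\{s(x),L\}-1)^2\le\frac{2L}qK(X).$$

For a unit vector $u$ and an independent standard Gaussian $G$,
$$\mathbb Ee^{\langle u,U\rangle^2/4}=\mathbb Ee^{G\langle u,U\rangle/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
By (2.2), it follows that $\mathbb E\langle u,Y\rangle^2\le4K(Y)+2$. Using one bound on $|v_2|^2$ for each of these two terms, we obtain
$$\mathbb E\langle v_2,Y-\mu\rangle^2\le|v_2|^2\big(4K(Y)+2\big)\le\frac Lq\big(2K(Y)+4K(X)\big). \tag{2.6}$$

Finally, apply $(a+b)^2\le(1+\eta)a^2+(2/\eta)b^2$ to $\langle v_1+v_2,Y-\mu\rangle$. Equations (2.4)–(2.6) give
$$Q\le\frac{1+\eta}{\ln L}K(X)+\frac{8L}{\eta q}\big(K(X)+K(Y)\big),$$
and $8L/(\eta q)\le\beta$. □

**Lemma 2.5.** *For any $m\ge0$, let $X\in\mathcal X^m$ and $Y\in\mathcal Y^m$ be independent, with arbitrary laws. Then $W=\sum_i\langle X_i,Y_i\rangle$ satisfies*
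$$\operatorname{Var}W\ge m-\alpha K(X)-\beta K(Y).$$

*Proof.* We reveal $X$ from left to right and $Y$ from right to left. Define the orthogonal projections
$$M_i=\mathbb E[\,\cdot\mid X_{\le i},Y]-\mathbb E[\,\cdot\mid X_{<i},Y],\qquad
M_i'=\mathbb E[\,\cdot\mid X,Y_{\ge i}]-\mathbb E[\,\cdot\mid X,Y_{>i}].$$
By independence, every $M_i$ commutes with every $M'_j$. The products $M_iM_i'$ are therefore mutually orthogonal projections, and they annihilate constants. Hence
$$\operatorname{Var}W\ge\sum_i\mathbb E(M_iM_i'W)^2 .$$
Now $M_iM_i'\langle X_j,Y_j\rangle=\langle M_iX_j,M_i'Y_j\rangle$. The first argument vanishes for $j<i$, and the second vanishes for $j>i$. Thus
$$M_iM_i'W=\big\langle X_i-\mathbb E[X_i\mid X_{<i}],\ Y_i-\mathbb E[Y_i\mid Y_{>i}]\big\rangle .$$
Given $(X_{<i},Y_{>i})$, the variables $X_i$ and $Y_i$ are independent. Apply Lemma 2.4 to their conditional laws, average, and sum over $i$. By the chain rule, the conditional relative entropies sum to $K(X)$ and $K(Y)$. □

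#### 2.3.3. *From variance to error probability*

An *$(a,b)$-test*, for $a,b\ge0$, is a random partition of $\mathcal X^m\times\mathcal Y^m$ into nonempty rectangles $E\times F$, each labeled "accept" or "reject". The labeled partition is drawn independently of the input. We require that each $y$ lies in the side $F$ of at most $e^a$ rectangles, and that each $x$ lies in the side $E$ of at most $e^b$ rectangles.

**Lemma 2.6.** *Let $u(\rho)$ be the probability that an $(a,b)$-test accepts under $P_\rho$, and let $\ell=-\ln u$. If $|\rho|<1$ and $u(\rho)>0$, then*
$$(1-|\rho|)^2\,\ell''(\rho)\le\alpha\big(a+\ell(\rho)\big)+\beta\big(b+\ell(\rho)\big).$$

*Proof.* The function $u$ is a polynomial. Write $\rho=\sigma|\rho|$ with $\sigma=\pm1$, and put $\rho_\tau=\rho+(1-|\rho|)\tau$ for $|\tau|<1$. Then
$$1+\rho_\tau z=|\rho|(1+\sigma z)+(1-|\rho|)(1+\tau z).$$
So $P_{\rho_\tau}$ can be sampled in three steps. Freeze each coordinate independently with probability $|\rho|$. Draw the frozen pairs $(x_i,y_i)$ with density $1+\sigma z_i$. Draw the free pairs with density $1+\tau z_i$.

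Let $\omega$ consist of the labeled partition, the frozen coordinates and their values. Its law does not depend on $\tau$. Given $\omega$, restrict the rectangles to the $m'$ free coordinates and discard the empty ones. This gives a partition into rectangles that obeys the same bounds $e^a$ and $e^b$. Let $R=E\times F$ be the rectangle containing the free pairs, and let $W=\sum_{i\text{ free}}z_i$.

All expectations below are taken at $\tau=0$, where the free pairs are uniform. We have
$$u(\rho_\tau)=u(\rho)\,\mathbb E\Big[\prod_{i\text{ free}}(1+\tau z_i)\ \Big|\ \text{accept}\Big].$$
The first two derivatives of the product at $\tau=0$ are $W$ and $W^2-m'$. Acceptance is determined by $(\omega,R)$, so the law of total variance gives
$$(1-|\rho|)^2\ell''(\rho)=\mathbb E[m'\mid\text{accept}]-\operatorname{Var}(W\mid\text{accept})
\le\mathbb E\big[m'-\operatorname{Var}(W\mid\omega,R)\ \big|\ \text{accept}\big].$$
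Given $(\omega,R)$, the free parts of $x$ and $y$ are independent and uniform on $E$ and $F$. By Lemma 2.5,
$$m'-\operatorname{Var}(W\mid\omega,R)\le\alpha\ln\frac1{P_0(E)}+\beta\ln\frac1{P_0(F)},$$
where $P_0$ now denotes uniform measure on the free coordinates. Moreover,
$$\mathbb E\Big[\frac1{P_0(E)}\ \Big|\ \omega\Big]=\sum_{E\times F}P_0(F)\le e^a .$$
Jensen's inequality then gives
$$\mathbb E\Big[\ln\frac1{P_0(E)}\ \Big|\ \text{accept}\Big]\le\ln\frac{e^a}{u(\rho)}=a+\ell(\rho).$$
The same argument applies to $F$ with $b$ in place of $a$. □

**Proposition 2.7.** *Let $\varepsilon\le1/8$, $\delta\le1/32$, $k\le m$ and $a,b\ge0$. Suppose that $\hat C$ is accurate, and that on the sets $A_x,B_y$ the rule "accept if $\hat C>1/2$" is given by an $(a+\ln2,\,b)$-test. Then for $2\le L\le5r$ and $0<\eta\le1$,*
$$\Big(\kappa-\frac{326\,\varepsilon^2}\eta\Big)k\le\frac{(1+\eta)a}{\ln L}+\frac{16L(a+b)}{\eta r}, \tag{2.7}$$
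*where, with $\rho=2\varepsilon(1+\sqrt{k/m})$,*
$$\kappa=\frac{(1-\rho)^2}{(1+\eta)(1+\sqrt{k/m})^2}\left(1-\frac{(4+1/\eta)\ln2}{\ln(2/\delta)}\right).$$

*Proof.* Note that $\rho\le1/2$. By Theorem 2.1, under $P_\rho$ we have $C\ge1/2+\varepsilon$ except with probability $e^{-2\varepsilon^2k}=\delta/2$. The same holds for $C\le1/2-\varepsilon$ under $P_{-\rho}$. Hence $u(-\rho)\le2\delta$ and $u(\rho)\ge1-2\delta$.

Exchanging the labels and replacing $x$ by $-x$ turns $u(s)$ into $1-u(-s)$. So we may assume that $u(0)\ge1/2$. Now modify the test so that, with probability $2\delta$, it uses a single accepting rectangle. For the modified test,
$$0\le\ell\le\ln\frac1{2\delta},\qquad\ell(0)\le\ln2,\qquad\ell(-\rho)\ge\ln\frac1{4\delta}.$$
Since $\ell+\ln2\le2\varepsilon^2k$, Lemma 2.6 gives $\ell''\le\Gamma/(1-\rho)^2$ on $[-\rho,\rho]$, where
$$\Gamma=\alpha(a+2\varepsilon^2k)+\beta(b+2\varepsilon^2k).$$
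Thus $\ell(s)-\Gamma s^2/(2(1-\rho)^2)$ is concave on this interval. Comparing its values at $-\rho$, $0$ and $\eta\rho$, and using $\ell(\eta\rho)\ge0$, we get
$$\ln\frac1{4\delta}\le\ell(-\rho)\le\Big(1+\frac1\eta\Big)\ln2+\frac{(1+\eta)\rho^2\,\Gamma}{2(1-\rho)^2}.$$
This rearranges to $\kappa k\le\Gamma$. For $2\le L\le5r$, we have $2(\alpha+\beta)\le4/\ln2+320/\eta\le326/\eta$, and (2.7) follows. □

**Lemma 2.8.** *For any scheme with $t\le S$ probes, the rule "accept if $\hat C>1/2$" is given by an $(a+\ln2,\,b)$-test with*
$$a=\ln\binom St,\qquad b=tw\ln2 .$$
*In particular, $a+b\le2tw$.*

*Proof.* Fix the random string. By adding reads, we may assume that exactly $t$ distinct words are read. Consider a set $I$ of $t$ addresses, an assignment $c$ of contents to them, and a decision. Let $E$ be the set of $x$ for which the query, when answered from $c$, reads exactly the addresses in $I$ and reaches that decision. Let $F$ be the set of $y$ whose table agrees with $c$ on $I$.

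A pair $(x,y)$ lies in $E\times F$ exactly when its run reads $I$, sees $c$, and reaches the given decision. So the nonempty rectangles form a partition. For fixed $y$, the set $I$ determines $c$, which leaves at most $2\binom St$ rectangles. For fixed $x$, the query is a decision tree with at most $2^{tw}$ leaves. Finally, $S\le2^w$ gives $a\le b\le tw$. □

## 3. Results

We first determine the number of probes, and then compare the resulting costs with those of containment min hash.

### 3.1. Number of Probes Required

For $D\ge1$, define
$$\nu=\frac d\lambda,\qquad h=\frac{d}{\ln(2+\nu)},\qquad g=1+\lambda+h .$$
The next theorem says that one probe is worth $\Theta(g)$ samples. The three terms of $g$ correspond to looking up one element, scanning a typical word, and reading a crowded word.

Since $k\ge1$, $\lambda\le w$ and $S\le2^w$, we have $d\le2w\ln2$. Consequently,
$$h\le2w,\qquad\nu\le2r,\qquad g/\lambda\le4r. \tag{3.1}$$

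**Theorem 3.1.** *There are absolute constants $\varepsilon_0,c_0,D_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\delta\le1/32$, $k\le m\le n$ and $S\le2^w$. If $D<c_0$, no accurate scheme exists. If $D\ge D_0$, then*
$$T=\Theta\Big(1+\frac kg\Big),$$
*with absolute implied constants, and crowded word sampling attains this bound.*

*Proof. Upper bound.* Take $p=1$, so that $k'\le2e^4k$. Let $j=\max\{1,\lfloor h/8\rfloor\}$. Then $g\le18\max\{j,\lambda\}$, and $j\le w$ by (3.1).

If $j<\lambda$, use Proposition 2.3(a). The condition $t\le S$ holds for $D\ge32e^4$, because $S=Dk/\lambda$ is an integer. This gives $T=O(1+k/\lambda)$.

If $j\ge\lambda$, use Proposition 2.3(b). The first term in (2.3) vanishes when $j=1$. When $j\ge2$, we have $3j/\lambda\le3\nu/(8\ln2)\le\nu$, so that term is at most $(h/8)\ln(2+\nu)=d/8$. For $D_0$ large, the second term is at most $\ln(48e^4d)\le d/2$. So (2.3) holds, and $T=O(1+k/j)$.

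*Lower bound.* Take $\eta=1$ in Proposition 2.7. Then $\kappa\ge\frac1{32}\cdot\frac16=\frac1{192}$. Choose $\varepsilon_0$ with $326\varepsilon_0^2\le1/384$. Equation (2.7) becomes
$$\frac k{384}\le\frac{2a}{\ln L}+\frac{16L(a+b)}r,\qquad2\le L\le5r. \tag{3.2}$$
By Lemma 2.8, an accurate scheme with $t\le S$ probes therefore satisfies
$$\frac k{384}\le\frac{2\ln\binom St}{\ln L}+32Lt\lambda. \tag{3.3}$$
In particular, $t\ge1$. Any scheme can be regarded as having $t=S$, and then $L=2$ gives $D\ge c_0:=1/24576$.

Now let $D\ge D_0$ and write $t=\xi k/g$. We must bound $\xi$ from below, so assume $\xi\le1$. Choose $L=1+g/\lambda$, which lies in $[2,5r]$ by (3.1). Then $Lt\lambda\le2\xi k$. Since $\ln s\le\sqrt s$, we also have
$$L\ge2+\frac{\nu}{\ln(2+\nu)}\ge\sqrt{2+\nu},$$
so $d/\ln L\le2h$. Using $\binom St\le(eS/t)^t$ and $S/t=Dg/(\lambda\xi)$, we find
$$\frac{\ln\binom St}{\ln L}\le t\,\frac{d+\ln L+\ln(e/\xi)}{\ln L}\le t\Big(2h+1+2\ln\frac e\xi\Big)\le4\xi k\ln\frac e\xi .$$
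Thus (3.3) gives $1/384\le8\xi\ln(e/\xi)+64\xi$, which forces $\xi$ to exceed a positive absolute constant. □

When the term $h$ dominates $g$, the two bounds agree in their leading constant as well.

**Theorem 3.2.** *Consider a sequence of parameters with $m\le n$ and $S\le2^w$, along which*
$$\varepsilon\to0,\quad\delta\to0,\quad\frac km\to0,\qquad\nu\to\infty,\quad h\to\infty,\quad\frac kh\to\infty .$$
*Then*
$$T=(1+o(1))\,\frac kh=(1+o(1))\,\frac{\ln(1/\delta)}{2\varepsilon^2}\cdot\frac{\ln\big((r/w)\ln D\big)}{\ln D}.$$
*This is attained by crowded word sampling with $p$ tending to zero sufficiently slowly.*

*Proof.* The hypotheses give $d\to\infty$, $\ln(2+\nu)=d/h=o(d)$, and $h/\lambda=\nu/\ln(2+\nu)\to\infty$. Hence $g\sim h$.

*Upper bound.* Fix $0<p<1$ and let $j=\lfloor(1-p)h\rfloor$. Eventually $j\ge\lambda$. Eventually $j\le w$ as well, since $h\le2w\ln2/\ln(2+\nu)$. Moreover, eventually $3j/(p\lambda)\le2+\nu$, so the first term in (2.3) is at most $(1-p)d$. The second term is $O(\ln d)$. Proposition 2.3(b) therefore applies. Since $k'/k\to e^{4p}$ and $k/h\to\infty$, it gives
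$$T\le\Big(\frac{e^{4p}}{1-p}+o(1)\Big)\frac kh .$$
Now let $p\to0$.

*Lower bound.* Let $t=T$. By Theorem 3.1, $t=\Theta(k/h)$. Fix $\eta$, and choose $L=\nu/\ln^2\nu$. By (3.1), eventually $2\le L\le5r$. We have $\ln L\sim\ln(2+\nu)$ and
$$Lt\lambda=O\Big(\frac{kL\ln(2+\nu)}\nu\Big)=o(k).$$
Furthermore,
$$\ln\frac{eS}t=d+\ln\frac h\lambda+O(1)=(1+o(1))\,d .$$
Since $\kappa\to1/(1+\eta)$, Proposition 2.7 and Lemma 2.8 give
$$\Big(\frac1{1+\eta}-o(1)\Big)k\le(1+\eta+o(1))\,th+o(k).$$
So $\liminf Th/k\ge(1+\eta)^{-2}$ for every $\eta\in(0,1]$. □

### 3.2. Time/Space Complexity

The formulas simplify for words of logarithmic length.

**Corollary 3.3.** *Let $n\to\infty$, with $w=\Theta(\log n)$, $S\le2^w$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/32$.*

*(a) If $n\le Sw\le n^{O(1)}$ and $m/k\ge n^{\Omega(1)}$, then*
$$T=\Theta\Big(1+\frac{k\log(2r)}{\log n}\Big).$$

*(b) If $Sw=\Theta(n)$, $\varepsilon,\delta\to0$, $r\to\infty$, $r=n^{o(1)}$ and $\ln n\le k\le n^{o(1)}$, then*
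$$T=(1+o(1))\,\frac{k\ln r}{\ln n}.$$

*Proof.* In (a), we have $m/k\le D\le Sw$. So $d=\Theta(\log n)$, $\nu=\Theta(r)$ and $h=\Theta(\log n/\log(2r))$. Both $1$ and $\lambda$ are $O(h)$, and Theorem 3.1 applies. In (b), we have $d\sim\ln n$, $\nu=\Theta(r)$ and $h\sim\ln n/\ln r$, and Theorem 3.2 applies. □

The following table shows orders of growth in the setting of part (a), for $k\ge\log n$.

| Ratio $r$ | Better of sampling and scanning | Optimal number of probes |
|---|---|---|
| $O(1)$ | $k/\log n$ | $k/\log n$ |
| $\log n$ | $k$ | $k\log\log n/\log n$ |
| $2^{\sqrt{\log n}}$ | $k$ | $k/\sqrt{\log n}$ |
| $n^{\Omega(1)}$ | $k$ | $k$ |

In this setting, the order of the number of accesses made by containment min hash is optimal exactly when the two sizes differ by a polynomial factor.

The saving carries over to running time. A query performs $t$ loads, $t$ bitwise conjunctions and $t$ population counts, followed by one evaluation of $f^{-1}$. All addresses are known in advance. The sketch of $A$ occupies $O(t)$ words. When $Sw=O(n)$, each element has $O(1)$ hash values in expectation, so the filter and the sketch are built in expected time $O(m+n)$.

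There is one cost. A min hash sketch of $A$ can be used with any filter, whereas our sketch depends on the hash functions, length and marking rate $p/n$ of the filter. It can be reused for all sets $B$ stored with the same parameters.

The bounds also transfer to the Jaccard index $J=mC/(m+n-mC)$. The derivative of $\ln J$ with respect to $C$ lies between $1/C$ and $2/C$. So a small relative error $\varepsilon$ in $J$ gives an additive error $O(\varepsilon)$ in $C$. The converse holds when $C$ is bounded away from zero.

### 3.3. Communication Complexity

Proposition 2.7 also gives a lopsided form of the Gap-Hamming theorem, with no restriction on the number of rounds.

**Corollary 3.4.** *Fix $0<\gamma<1$. Let $\varepsilon\le\varepsilon_0$, $\delta\le1/32$ and $k\le m$, and let $r$ be sufficiently large in terms of $\gamma$ alone. Suppose that two parties holding $A$ and $B$ share randomness and exchange at most $kr^{1-\gamma}$ bits, after which the holder of $A$ outputs an accurate estimate. Then in the worst case, the holder of $A$ sends $\Omega(\gamma k\log r)$ bits.*

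*Proof.* Let $a_0$ and $b_0$ be the worst case numbers of bits sent by the holders of $A$ and $B$. The transcripts, split according to the final decision, form an $(a_0\ln2+\ln2,\ b_0\ln2)$-test. Apply (3.2) with $L=r^{\gamma/2}$. Its last term is at most $32kr^{-\gamma/2}$, which is below $k/768$ for large $r$. Hence $a_0=\Omega(k\ln L)$. □

## 4. Conclusion

The samples used to estimate a containment index need not cost one memory access each. Choosing the most crowded words of the small set's Bloom filter lets many samples share an access, and the resulting count is still exactly binomial. Under the hypotheses of Theorem 3.1, neither adaptivity nor a different encoding of the large set improves on this by more than a constant factor. Under those of Theorem 3.2, neither improves the leading constant.

These results are theoretical and assume fully random hash functions; we have not measured the method on sequencing data. Two cases remain open: the leading constant when $h$ does not dominate $1+\lambda$, and relative error when the containment itself tends to zero. The latter is the case relevant to organisms of very low abundance.
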